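# Offline Pricing from Private Ledgers: The Price Counts as Half a Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Mun, Xu and Fan learn a pricing policy for a new market from sellers who each privatize one sale. We ask what can be learned when each of $n$ sellers privatizes a whole ledger of $m$ sales, made in its own market under its own logging policy. For $\beta$-Hölder rewards and $d$-dimensional contexts, we determine the minimax regret up to logarithmic factors, for all $m$ and all privacy levels $\varepsilon\le1$.

With long ledgers, every seller could price almost perfectly alone, yet the regret stalls at $(n\varepsilon^2)^{-\beta/(d+\kappa)}$. Here $\kappa=0$ if the sellers are identical, $\kappa=1/2$ if they differ but have explored the same optimal price, and $\kappa=1$ if they may have explored different optimal prices. For $\kappa<1$ there is also a polynomially long range of $n$ in which all the sellers together are worth only one unprotected ledger. Beyond that range, ledgers can undo the squaring of the covariate-shift and exploration costs that record-level privacy causes.

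## 1 Introduction

**Data-generating Process** We use the pricing model of Mun, Xu and Fan [14]. A record consists of a context $\mathbf X\in[0,1]^d$ with $d\ge1$, a price $T\in[0,1]$ and a reward $Y\in[0,1]$. A *design* $\mu$ is a law of $(\mathbf X,T)$. It combines a market $P_\mu$, the law of $\mathbf X$, with a logging policy.

Each of $n$ sellers independently draws a design from an unknown population. Given its design, the seller collects a *ledger* of $m$ i.i.d. records with $\mathbb E[Y\mid\mathbf X,T,\mu]=f(\mathbf X,T)$. The function $f$ is common to all sellers. The learned policy will be used in an unknown target market $Q$. We impose the assumptions of [14] on each seller, writing $B_r(\mathbf x)$ for a closed $\ell_\infty$ ball.

**Assumption 1** (Hölder continuity). *For some $\beta\in(0,1]$, $|f(z)-f(z')|\le C_{\rm H}\|z-z'\|_\infty^\beta$ for all $z,z'\in[0,1]^{d+1}$.*

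**Assumption 2** (Transfer exponent [11]). *Every design satisfies $P_\mu(B_r(\mathbf x))\ge C_\alpha r^\alpha Q(B_r(\mathbf x))$ for all $\mathbf x\in\operatorname{supp}Q$ and $r\in(0,1/2]$.*

**Assumption 3** (Exploration of an optimal price). *For every design $\mu$ and every $\mathbf x\in\operatorname{supp}P_\mu$, some maximizer $t^\dagger_\mu(\mathbf x)$ of $f(\mathbf x,\cdot)$ satisfies*
$$\mu\big(B_r(\mathbf x)\times[t_\mu^\dagger(\mathbf x)-r,\,t_\mu^\dagger(\mathbf x)+r]\big)\ge2\zeta r\,P_\mu(B_r(\mathbf x))\quad\text{for all }r\in(0,1/2].$$

Throughout, $\alpha\ge0$, $0<C_\alpha\le1/4$ and $0<\zeta\le1/8$. We distinguish three nested classes of instances satisfying Assumptions 1–3.

- In $\mathcal P_0$, all sellers have the same design.
- In $\mathcal P_{1/2}$, designs may differ, but $t^\dagger_\mu(\mathbf x)$ does not depend on $\mu$. This is automatic when the optimal price is unique.
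- In $\mathcal P_1$, nothing more is assumed.

**Off-policy Learning under Seller-level Local Differential Privacy** The protected unit is the entire ledger. This hides a seller's pricing rule as well as its customers.

**Definition 1** (Seller-level LDP). *The server publishes a random seed $V_0$. For $i=1,\dots,n$, seller $i$ with ledger $D_i$ releases $V_i\sim M_i(\cdot\mid D_i,V_{<i})$. The protocol is $\varepsilon$-LDP if $M_i(\cdot\mid D,v_{<i})\le e^\varepsilon M_i(\cdot\mid D',v_{<i})$ for all $i$, all histories $v_{<i}$ and all ledgers $D,D'$.*

Put $\nu=n\varepsilon^2$, and assume $\varepsilon\le1\le\nu$. The minimax regret is
$$R_\kappa=\inf\ \sup_{\mathcal P_\kappa}\ \mathbb E\int\Big(\max_tf(\mathbf x,t)-f(\mathbf x,\hat\pi(\mathbf x))\Big)\,dQ(\mathbf x),$$
where the infimum is over $\varepsilon$-LDP protocols and policies $\hat\pi$ computed from their transcripts. Constants $c,C$ depend only on $d,\alpha,\beta,C_{\rm H},C_\alpha$. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\log(2nm)$.

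**Previous Approaches** Without privacy, [14] obtains the rate $(\zeta N)^{-\beta/(2\beta+\alpha+d+1)}$ from $N$ records. With privacy and $m=1$, it constructs a valid lower confidence bound but gives no regret rate. Transfer in online nonparametric problems is studied in [3, 16], and under record-level privacy in [13].

The closest work on users with many records concerns estimation. Kent, Berrett and Yu [10] show that the risk has a floor as $m\to\infty$, and find phase transitions for means, sparse means and densities. Zhao et al. [17] obtain, for nonparametric classification and regression, the rates of $nm$ single-record users. Ma, Jia and Yang [12], like [10], improve on that benchmark in sparse problems by letting users vote for coordinates. Such voting relies on users identifying the same small set. In pricing, many prices may be nearly optimal, and a pessimistic seller vouches only for those it has tried.

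Several of our tools are borrowed. Using shared randomness to reach agreement comes from [7, 8], and subsampling by level sets from [9]. The random-sign report is in the style of [2]. The information bounds follow [1, 4, 5, 15], and one step uses the composition argument of [6].

**Our Contribution** Theorem 3 determines $R_0$, $R_{1/2}$ and $R_1$ up to logarithmic factors. Its main feature is the effective dimension $d+\kappa$, and in particular the value $d+1/2$. The upper bound for that case comes from a birthday argument for pessimistic shortlists. The lower bound hides a price that everyone has tried among equally good prices that few have tried. To our knowledge, these are the first minimax rates for seller-level private policy learning with this kind of partial coverage.

## 2 Pricing policy from shortlists

Fix a bandwidth $h=1/A$ with an integer $A\ge2$, and put
$$J=A^d,\qquad K=JA,\qquad\lambda=\zeta m\,h^{d+1+\alpha},\qquad L=\lceil C_0\log(2nm)\rceil,$$
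where $C_0$ is a large constant. Split the contexts into cubes $G_1,\dots,G_J$ of side $h$. Split the prices into $A$ bins with midpoints $t_a=(a-\frac12)h$. Intervals are half-open, except the last.

A *cell* $c=(j,a)$ is the product of a cube and a bin. Its *window* $U_c$ is its union with all adjacent cells, including diagonal neighbors. Up to a constant, $\lambda$ is the expected number of records that the assumptions guarantee near an optimal price in a cube of target mass $1/J$.

A seller with $N_c$ records in $U_c$, of average reward $\bar Y_c$, computes a pessimistic score and a *shortlist*:
$$\tilde f_c=\big(\bar Y_c-L^2/\sqrt{N_c}\big)_+,\qquad\mathcal S_j(\tau)=\Big\{a:\tilde f_{ja}\ge\max_{a'}\tilde f_{ja'}-\tau\Big\}.$$
We set $\tilde f_c=0$ if $N_c=0$. When ledgers are long, any shortlisted price is good. The server only has to find one price per cube that a non-negligible share of the sellers shortlist.

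In $\mathcal P_{1/2}$, we cut each shortlist to about $\sqrt A$ entries. If most lists survive uncut, they share the optimal price. If most are cut, they are long enough to collide by the birthday effect. Either way, two sellers share a constant number of prices on average. Algorithm 2 turns this overlap into a private search.

**Proposition 1** (Shortlists). *Let $\kappa\in\{0,1/2\}$. If $\lambda h^{2\beta}\ge L^{20}$ and $\nu\ge L^{20}JA^\kappa$, then Algorithm 2 is $\varepsilon$-LDP and has regret $O(Lh^\beta)$ on $\mathcal P_\kappa$. It uses a public seed and no further interaction.*

Appendix C contains the proof.

## 3 Pricing policy from pooled evidence

When $\lambda h^{2\beta}<1$, a single seller may be unable to rank the prices, so evidence must be added across ledgers. Privacy noise grows with the number of cells on which a seller reports. Algorithm 3 therefore identifies the popular cells and handles them separately, which leaves sparse reports on the rare cells.

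**Proposition 2** (Pooling). *Let $\kappa\in\{0,1/2,1\}$. If $\nu\ge L^{20}K$ and $\nu\lambda^2h^{2\beta}\ge L^{20}(A^{2\lfloor\kappa\rfloor}\vee K\lambda)$, then Algorithm 3 is $\varepsilon$-LDP and has regret $O(h^\beta)$ on $\mathcal P_\kappa$.*

Appendix D contains the proof. The better of the two policies is always optimal up to logarithmic factors.

**Theorem 3.** *For $\kappa\in\{0,1/2,1\}$, define*
$$r_{\rm solo}=(\zeta m)^{-\frac{\beta}{2\beta+\alpha+d+1}},\qquad r_{\rm pool}=(\nu\zeta m)^{-\frac{\beta}{2\beta+\alpha+2d+2}}\ \vee\ (\nu\zeta^2m^2)^{-\frac{\beta}{2\beta+2\alpha+2d+2+2\lfloor\kappa\rfloor}}.$$
*Then*
$$R_\kappa=\tilde\Theta\Big(\nu^{-\frac{\beta}{d+\kappa}}\ \vee\ \min\{1,\ r_{\rm solo},\ r_{\rm pool}\}\Big).$$
*For $\kappa<1$, the lower bound loses no logarithmic factor. For each $\kappa$, the bound $R_\kappa\ge c\nu^{-\beta/(d+\kappa)}$ holds uniformly in $m$, even if all sellers serve the same market.*

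The proof is in Appendix E. We note three consequences.

*The price dimension.* For large $m$, the rate is $\nu^{-\beta/(d+\kappa)}$. If the ledgers were released openly, one seller would give vanishing regret in all three classes. The separation between the three floors is thus created by privacy.

*A plateau.* Let $\zeta m\ge1$ and $h_0^\beta=r_{\rm solo}$. Throughout the range $h_0^{-d-\kappa}\le\nu\le h_0^{-d-1}$, the rate equals $r_{\rm solo}$. This is the non-private rate of [14] for a single ledger. Recruiting more sellers within this range does not improve it.

*Paying for shift once.* Taking $m=1$ and $\kappa=0$ shows that $nm$ separately privatized records give the rate $(\nu\zeta^2m)^{-\beta/(2\beta+2\alpha+2d+2)}$. The first term of $r_{\rm pool}$ has $\zeta$ and $\alpha$ in place of $\zeta^2$ and $2\alpha$. So protecting whole ledgers can be polynomially more accurate than privatizing their records separately. For $\alpha=0$ and constant $\zeta$, that term has the form found in [17], in dimension $d+1$.

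As in [14], the bandwidth depends on $\alpha,\beta,\zeta$. We have not optimized the logarithmic factors, and we do not treat $\varepsilon>1$.

## A Algorithms

"Dyadic" means an integer power of two, and $\operatorname{clip}$ is projection onto $[-1,1]$. A *rate-$r$ sample* is a public set containing each cell independently with probability $r$.

**Algorithm 1** (Private average). Each seller holds a vector $v\in[-1,1]^K$ with at most $S$ nonzero entries, where $S\ge1$. It is computed from the ledger and public information.

1. Take $\lfloor n/L^5\rfloor$ fresh sellers, and put $B=\sqrt{2SL}$.
2. Each draws a uniform $\sigma\in\{\pm1\}^K$. It releases $\sigma$ and a random sign $Z$ with conditional mean $(\varepsilon/3)\operatorname{clip}(\langle\sigma,v\rangle/B)$.
3. Return the average of the vectors $3BZ\sigma/\varepsilon$.

**Algorithm 2** (Shortlist policy). Use the following parameters.

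- The tolerance $\tau$ ranges over $k\eta$, for integers $1\le k\le5L$ and dyadic $\eta\in[h,L]$.
- For $\kappa=1/2$, take $(q,\gamma)=(\lceil\sqrt A\rceil,1/8)$. For $\kappa=0$, take all pairs $(q,q/8)$ with dyadic $q\in[1,2A]$.
- The level $p$ ranges over the dyadic numbers in $[\sqrt{\gamma/(8A)},1]$.

For each $(\tau,q,\gamma,p)$:

1. Draw a rate-$r$ sample $\mathcal R$, where $r=1\wedge(8L^2p^2/\gamma)$.
2. Each seller keeps the $q$ lowest prices of each $\mathcal S_j(\tau)$, or all of them if there are fewer.
3. Let $v$ indicate the kept cells that lie in $\mathcal R$. Replace $v$ by $0$ if it has more than $S=2rJq+L$ ones.
4. Run Algorithm 1. Cells with estimate at least $p/2$ are *found at tolerance $\tau$*.

On $G_j$, charge $t_a$ for a cell $(j,a)$ found at the smallest tolerance. If none is found, charge $t_1$.

**Algorithm 3** (Pooled policy). Put $\bar\lambda=\lambda\wedge1$ and $\xi=L^{-3}\big(1\wedge h^\beta\sqrt{\lambda\vee1}\big)$.

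*Peeling.* Do the following for every dyadic $b\in[1,m]$ and every dyadic $\rho\in[A^{-\lfloor\kappa\rfloor},1]$. Say that a ledger *fills* $c$ if $N_c\ge b$. Put
$$r=1\wedge\rho L,\qquad s_\ell=2^{-\ell},\qquad B_\ell=4LKs_\ell,\qquad S_\ell=2r(B_\ell+3^{d+1})+L,$$
and define $\ell^*$ by $s_{\ell^*}\in[\rho\bar\lambda,2\rho\bar\lambda)$. Let $\mathcal C_0$ be a rate-$r$ sample. For $\ell=0,\dots,\ell^*$:

1. Call a ledger *active* if it fills at most $S_\ell$ cells of $\mathcal C_\ell$.
2. Use Algorithm 1 to estimate $y_c^\ell=\Pr(\text{the ledger is active and fills }c)$ for $c\in\mathcal C_\ell$.
3. Let $\mathcal C_{\ell+1}$ consist of the cells of $\mathcal C_\ell$ whose estimate is at most $s_\ell/4$.

*Testing thresholds $\vartheta_1,\dots,\vartheta_J$.* For each $(b,\rho,\ell)$, run Algorithm 1 with $S=S_\ell$ and the following vector. If the ledger is active and fills $c=(j,a)\in\mathcal C_\ell$, let
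$$v_c=\operatorname{clip}\Big(\frac1{3\sqrt{bL}}\sum(Y-\vartheta_j)\Big),$$
summing over its first $b$ records in $U_c$. Otherwise let $v_c=0$. *Accept* $c$ if its estimate exceeds $2\xi s_\ell$ in some run.

*Bisection.* Start each cube with the interval $[0,1]$ and the price $t_1$. Repeat the following $\lceil\log_2A\rceil$ times, for all cubes in parallel. Test the midpoints of the intervals. If some $(j,a)$ is accepted, keep the upper half and set the price on $G_j$ to $t_a$. Otherwise keep the lower half.

## B Technical lemmas and definitions

Call a quantity *negligible* if it is at most $(2nm)^Ce^{-L/2}$, with $C$ independent of $C_0$. "With high probability" means outside an event of negligible probability. Under either proposition, $A\le n$, $K\le n^2$ and $\lambda\ge1/n$. So, for large $C_0$, negligible terms are smaller than every threshold in the algorithms. Failure events contribute at most $h$ to the regret.

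**Lemma 4.** *Algorithm 1 is $\varepsilon$-LDP. Given the past, with high probability it estimates every coordinate of $\mathbb Ev$ within $10L^4\sqrt{S/\nu}$.*

*Proof.* The likelihood ratio is at most $(1+\varepsilon/3)/(1-\varepsilon/3)\le e^\varepsilon$. We have $\mathbb E_\sigma[\langle\sigma,v\rangle\sigma]=v$. By Hoeffding's inequality, clipping occurs with probability at most $2e^{-L}$, so the bias is negligible.

The averaged coordinates are bounded by $3B/\varepsilon$. A second use of Hoeffding's inequality bounds their deviations by $6L\sqrt{S/(n'\varepsilon^2)}$ with high probability, where $n'\ge n/(2L^5)$ is the group size. ∎

Algorithms 2 and 3 make at most $L^5$ calls, so each seller is used at most once. Both are therefore $\varepsilon$-LDP.

**Lemma 5.** *Let $F$ be a set of cells determined by a ledger, and let $\mathcal R$ be an independent rate-$r$ sample. For any fixed $B$, with high probability over $\mathcal R$,*
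$$\Pr\big(|F|\le B,\ |F\cap\mathcal R|>2rB+L\ \big|\ \mathcal R\big)\le e^{-L/2}.$$

*Proof.* For fixed $F$ with $|F|\le B$, we have $\mathbb Ee^{|F\cap\mathcal R|}\le e^{2rB}$. So the unconditional probability is at most $e^{-L}$. Apply Markov's inequality over $\mathcal R$. ∎

For each cube with $Q(G_j)>0$, fix $\mathbf x_j\in G_j\cap\operatorname{supp}Q$, and put
$$f_j^*=\max_tf(\mathbf x_j,t),\qquad u_j=1\wedge JQ(G_j),\qquad w_j=2C_\alpha\lambda u_j,\qquad\delta=C_{\rm H}(3h)^\beta.$$
The oscillation of $f$ on a window is at most $\delta$. Call $j$ *relevant* if $u_j\ge h^\beta$.

**Lemma 6.** *(a) Every design has a bin $a_j(\mu)$ whose window $U=U_{j,a_j(\mu)}$ satisfies $m\mu(U)\ge w_j$ and $f\ge f_j^*-\delta$ on $U$. For $\kappa<1$, this bin does not depend on $\mu$.*

*(b) Suppose a policy charges $t_{\hat a_j}$ on $G_j$, and $f_j^*-f(\mathbf x_j,t_{\hat a_j})\le Mh^\beta/u_j$ for every relevant $j$, where $M\ge1$. Then its regret is at most $2(M+C_{\rm H})h^\beta$.*

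*Proof.* (a) Assumption 2 gives $\mathbf x_j\in\operatorname{supp}P_\mu$. Take the bin of $t^\dagger_\mu(\mathbf x_j)$. Since $G_j\subset B_h(\mathbf x_j)$, Assumptions 2 and 3 give $\mu(U)\ge2\zeta C_\alpha h^{1+\alpha}Q(G_j)$.

(b) The assumed inequality also holds for irrelevant $j$, since its right side then exceeds one. Moreover, $\sum_jQ(G_j)/u_j\le\sum_j(Q(G_j)+1/J)\le2$. Replacing $\mathbf x_j$ by another point of $G_j$ costs at most $2C_{\rm H}h^\beta$. ∎

## C Proof of Proposition 1

Fix a relevant $j$, and put $\eta_j=2\delta+h^\beta/u_j$. Let $\eta$ be the dyadic number in $[\eta_j,2\eta_j)$.

**Step 1: Shortlisted prices are good.** Let $\theta_c$ be the mean reward in $U_c$ under the seller's own design. Call a ledger *regular* if, for all $c$,
$$\big|\sqrt{N_c}-\sqrt{m\mu(U_c)}\big|\le2\sqrt L,\qquad\text{and}\qquad|\bar Y_c-\theta_c|\le\sqrt{L/N_c}\ \text{ if }N_c>0.$$
By the Bernstein and Hoeffding inequalities, a ledger is regular with high probability.

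For a regular ledger, $\tilde f_{ja}\le f(\mathbf x_j,t_a)+\delta$ for every $a$. Also $w_j\ge2C_\alpha L^{20}h^{-2\beta}u_j$. So the window of $a_j(\mu)$ has $N_c\ge w_j/4$ and $2L^2/\sqrt{N_c}\le h^\beta/u_j$. It follows that
$$f_j^*+\delta-\eta\le\tilde f_{j,a_j(\mu)}\le\max_a\tilde f_{ja}\le f_j^*+\delta.\tag{1}$$
Hence $a_j(\mu)\in\mathcal S_j(\tau)$ for $\tau\ge\eta$. For every $\tau$,
$$a\in\mathcal S_j(\tau)\quad\Longrightarrow\quad f_j^*-f(\mathbf x_j,t_a)\le\eta+\tau.\tag{2}$$

**Step 2: Shortlists collide.** Given $\tau$ and $q$, let $\pi_a$ be the probability that a seller keeps $(j,a)$. We claim that, for some parameters of Algorithm 2 with $\tau\le5L\eta$,
$$\sum_a\pi_a^2\ge\gamma.\tag{3}$$

*Case $\kappa=1/2$.* Take $\tau=\eta$. If the list is cut with probability at least $1/2$, then $\sum_a\pi_a\ge\sqrt A/2$, and Cauchy–Schwarz gives $\sum_a\pi_a^2\ge1/4$. Otherwise the ledger is regular and its list is uncut with probability at least $0.4$. The common bin $a_j(\mu)$ then has $\pi_a^2\ge0.16$. Both bounds exceed $\gamma=1/8$.

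*Case $\kappa=0$.* Take two regular ledgers, and mark the second with primes. We show that
$$\mathcal S_j(\tau)\subset\mathcal S_j'(\tau+2\eta)\qquad\text{for }\tau\le5L\eta.\tag{4}$$
By (1), it suffices to prove $\tilde f'_{ja}\ge\tilde f_{ja}-\eta$ for $a\in\mathcal S_j(\tau)$. This is clear if $\tilde f_{ja}=0$.

Otherwise the penalty $W=L^2/\sqrt{N_{ja}}$ is below one, so $\sqrt{N'_{ja}}\ge(1-4L^{-3/2})\sqrt{N_{ja}}$. The two ledgers have the same $\theta_{ja}$, and therefore
$$\tilde f'_{ja}\ge\tilde f_{ja}-CL^{-3/2}W.$$
We also have $\tilde f_{ja}\le f_j^*+\delta-W/2$. Together with (1), this gives $W\le2(\eta+\tau)\le12L\eta$. This proves (4) for large $C_0$.

Now fix one regular ledger, and put $F_k=\mathcal S_j((4k+1)\eta)$ for $0\le k\le L$. These sets are nonempty, and $2^L>A$. So $|F_{k+1}|\le2|F_k|$ for some $k<L$.

Take $\tau=(4k+3)\eta$ and the dyadic $q\in[|F_{k+1}|,2|F_{k+1}|)$. Applying (4) in both directions, every regular shortlist lies between $F_k$ and $F_{k+1}$. In particular, it is uncut. Hence $\sum_a\pi_a^2\ge|F_k|/2\ge q/8$, which is (3).

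**Step 3: The server finds a shortlisted price.** In both cases, $\nu\gamma\ge L^{19}Jq$. Since $J\ge A$, we have $p^2Jq/\gamma\ge1/8$, and hence $S\le24L^2p^2Jq/\gamma$. By Lemma 4, all estimation errors are at most $p/8$.

Always $\mathbb Ev_{ja}\le\pi_a$. So a found cell has $\pi_a\ge3p/8$, which exceeds the probability of an irregular ledger. It therefore lies on a regular shortlist, and (2) applies to it.

Now take parameters satisfying (3). Entries with $\pi_a^2<\gamma/(2A)$ contribute at most $\gamma/2$ to the sum. The other entries lie in at most $L$ ranges $[p,2p)$ used by the algorithm. One such range therefore contains at least $\gamma/(8Lp^2)$ entries.

The corresponding sample misses all of them with probability at most $e^{-L}$. For a sampled entry, Lemma 5 shows that $\mathbb Ev_{ja}$ is at least $p$ minus a negligible term. That cell is found.

Thus the smallest successful tolerance is at most $5L\eta$. By (2), the chosen price loses at most $6L\eta\le CLh^\beta/u_j$. Lemma 6(b) completes the proof. ∎

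## D Proof of Proposition 2

**Step 1: Accuracy.** Since $S_\ell\le CL^2(1+\rho Ks_\ell)$ and $s_\ell\ge\rho\bar\lambda$,
$$S_\ell/s_\ell^2\le CL^2\big(A^{2\lfloor\kappa\rfloor}\vee K\bar\lambda\big)/\bar\lambda^2.$$
The hypotheses give
$$\nu\bar\lambda^2\big(1\wedge h^{2\beta}(\lambda\vee1)\big)\ge L^{20}\big(A^{2\lfloor\kappa\rfloor}\vee K\bar\lambda\big),$$
where for $\lambda\ge1$ we use $A^2\le K$. By Lemma 4, with high probability every estimate at stage $\ell$ has error at most $\xi s_\ell\le s_\ell/16$.

**Step 2: Peeling keeps typical ledgers active.** Fix $b$ and $\rho$. We define comparison sets that depend on neither the sample nor the privacy noise. Let $\mathcal C_0^+$ contain all cells. Let $\mathcal T_\ell$ be the event that a ledger fills at most $B_k$ cells of $\mathcal C_k^+$ for each $k\le\ell$. Put
$$\mathcal C_{\ell+1}^+=\{c:\Pr(\text{the ledger fills }c,\ \mathcal T_\ell)\le s_{\ell+1}\}.$$
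The event $\mathcal T_0$ is certain, and Markov's inequality gives $\Pr(\mathcal T_\ell\setminus\mathcal T_{\ell+1})\le1/(4L)$. Hence $\Pr(\mathcal T_{\ell^*})\ge3/4$.

Define $\mathcal T^+$ like $\mathcal T_{\ell^*}$, with $B_k+3^{d+1}$ in place of $B_k$. Put $o_c=\Pr(\text{the ledger fills }c,\ \mathcal T^+)$.

We claim that $\mathcal C_\ell\subset\mathcal C_0\cap\mathcal C_\ell^+$ for all $\ell\le\ell^*$. Suppose this holds at stage $\ell$. Apply Lemma 5 to the filled cells of $\mathcal C_\ell^+$. It shows that ledgers in $\mathcal T_\ell\cup\mathcal T^+$ are active, apart from a negligible probability. A surviving cell has $y_c^\ell\le5s_\ell/16$, so it belongs to $\mathcal C_{\ell+1}^+$. The claim follows by induction.

A sampled cell is either removed at some stage with $y_c^\ell\ge s_\ell/8$, or reaches stage $\ell^*$. In the latter case $y_c^{\ell^*}\ge o_c$ up to a negligible term. So, up to a negligible term, every $c\in\mathcal C_0$ has a stage $\ell$ with
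$$y_c^\ell/s_\ell\ge\min\big\{1/8,\ o_c/(2\rho\bar\lambda)\big\}.\tag{5}$$

**Step 3: An optimal cell is sampled.** Fix a relevant $j$, and let $\mathcal A_j$ be the set of values of $a_j(\mu)$. Take $b=1$ if $w_j<1$, and the largest dyadic $b\le w_j$ otherwise. We show that
$$\sum_{a\in\mathcal A_j}o_{ja}\ge(1\wedge w_j)/4.\tag{6}$$

If $w_j\ge1$, a seller fills $(j,a_j(\mu))$ with probability at least $1/2$. This is because a binomial median is at least the integer part of the mean. Since $\Pr(\mathcal T^+)\ge3/4$, (6) follows.

If $w_j<1$, condition on $\mu$, and let $N$ be the count in that window. Then $\Pr(N\ge1\mid\mu)\ge w_j/2$. The law of $N$ given $N\ge1$ lies stochastically between those of $N$ and $N+1$. The upper comparison follows by conditioning on the position of the first success.

So a ledger conditioned on $N\ge1$ can be coupled with an unconditioned ledger so that, as multisets, they differ in at most one record. A record lies in at most $3^{d+1}$ windows. Therefore $\Pr(\mathcal T^+\mid N\ge1,\mu)\ge\Pr(\mathcal T_{\ell^*}\mid\mu)$. Averaging over $\mu$ proves (6).

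Use (6) with the smallest allowed $\rho$. Increasing $\rho$ only enlarges $\mathcal T^+$, so (5) holds for every $\rho$ with these values of $o_c$.

Sort the summands in (6) in decreasing order. Since $\sum_{k\le A}1/k\le L$, for some $k$ the $k$th summand is at least $(1\wedge w_j)/(4kL)$. When $\kappa<1$, there is only one summand and $k=1$.

For the dyadic $\rho\in[1/k,2/k)$, the sample contains one of the first $k$ cells with probability at least $1-e^{-L}$. By (5) and $w_j\le\lambda$, that cell has a stage with
$$y_c^\ell/s_\ell\ge(1\wedge w_j)/(32L\bar\lambda).\tag{7}$$

**Step 4: The tests are correct.** Condition on a seller's design, contexts and prices. The argument of $\operatorname{clip}$ in $v_c$ is bounded by $\sqrt m$. By Hoeffding's inequality, with high probability it lies within $1/3$ of its conditional mean.

If that mean lies in $[-2/3,2/3]$, clipping changes it negligibly. Otherwise, with high probability, $v_c$ has the same sign as the mean and magnitude at least $1/3$. Up to negligible terms, we therefore have:

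- $\mathbb Ev_c\le0$ if $f\le\vartheta_j$ on $U_c$;
- $\mathbb Ev_c\ge y_c^\ell(1\wedge\sqrt b\,\eta)/(3\sqrt L)$ if $f\ge\vartheta_j+\eta$ on $U_c$.

By the first statement, an accepted cell $(j,a)$ satisfies $f(\mathbf x_j,t_a)\ge\vartheta_j-\delta$.

Now put $\eta=h^\beta/u_j\le1$, and suppose $\vartheta_j\le f_j^*-\delta-\eta$. We have
$$\frac{1\wedge w_j}{\bar\lambda}\,(1\wedge\sqrt b\,\eta)\ge C_\alpha\big(1\wedge h^\beta\sqrt{\lambda\vee1}\big).$$
For $w_j<1$, the left side equals $2C_\alpha(\lambda\vee1)h^\beta$. For $w_j\ge1$, use $\lambda\ge1$ and $b\ge C_\alpha\lambda u_j$.

So the cell in (7) has $\mathbb Ev_c\ge cL^{3/2}\xi s_\ell>3\xi s_\ell$, and it is accepted.

**Conclusion.** During bisection, the reward of the current price at $\mathbf x_j$ is at least the lower endpoint minus $\delta$. The upper endpoint stays at least $f_j^*-\delta-h^\beta/u_j$. The final price thus loses at most $h+2\delta+h^\beta/u_j$. Lemma 6(b) completes the proof. ∎

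## E Proof of Theorem 3

Write $r_{\rm solo}=h_{\rm solo}^\beta$ and $r_{\rm pool}=h_{\rm pool}^\beta$. Regarding $A,J,K,\lambda$ as functions of $h$,
$$h\ge h_{\rm solo}\iff\lambda h^{2\beta}\ge1,\qquad h\ge h_{\rm pool}\iff\nu\lambda^2h^{2\beta}\ge A^{2\lfloor\kappa\rfloor}\vee K\lambda.\tag{8}$$

### E.1 Proof of the upper bound

Let $h_*^\beta$ be the claimed rate. The bound is trivial unless $L^{20}h_*\le1/4$. At $h=h_*$ we have $\nu\ge JA^\kappa$. There are three cases.

- If $h_*<h_{\rm solo}$, then $h_*\ge h_{\rm pool}$, and (8) also gives $\nu\ge K$.
- If $h_*\ge h_{\rm solo}$ and $\kappa=1$, then $\nu\ge K$ and $\nu\lambda^2h^{2\beta}\ge K\lambda\ge A^2$.
- If $h_*\ge h_{\rm solo}$ and $\kappa<1$, then $\lambda h^{2\beta}\ge1$.

Apart from the factors $L^{20}$, the first two cases give the hypotheses of Proposition 2, and the third gives those of Proposition 1. In each hypothesis, the ratio of the two sides grows at least linearly in $h$. Choosing $h=1/A\in[L^{20}h_*,2L^{20}h_*]$ proves the upper bound.

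### E.2 Construction of problem instances

Let $A\ge66$ be even, $h=1/A$, and $0<\Delta\le\Delta_0:=(C_{\rm H}\wedge1)h^\beta/4$.

**Markets.** From now on, $\mathbf x_j$ is the center of $G_j$, and $\mathbf x_j'=\mathbf x_j+(h/2)\mathbf e_1$. Let $Q$ be uniform on the centers. Every seller has the market
$$P(\{\mathbf x_j\})=\frac{h^\alpha}{2J},\qquad P(\{\mathbf x'_j\})=\frac{1-h^\alpha/2}{J}.$$
For $r<h/2$, we have $P(B_r(\mathbf x_j))/Q(B_r(\mathbf x_j))=h^\alpha/2$. For $r\ge h/2$, at least half of the centers in the ball have their companions in it, so the ratio is at least $1/4$. Assumption 2 follows.

**Rewards.** An instance declares some cells *good*. Rewards are Bernoulli with mean
$$f(\mathbf x,t)=\frac12+\Delta\max_{(j,a)\text{ good}}\Big(1-\frac2h\big\|(\mathbf x,t)-(\mathbf x_j,t_a)\big\|_\infty\Big)_+^\beta,$$
where an empty maximum is zero. The Hölder constant is at most $\Delta(2/h)^\beta\le C_{\rm H}$. The function equals $1/2$ at every context $\mathbf x_j'$ and at the *neutral* prices $0,h,\dots,1$.

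**Logging policies.** A seller has a set of *explored* cells. At $\mathbf x_j$, it charges each explored $t_a$ with probability $\zeta h$. Otherwise it charges a uniform neutral price, as it always does at $\mathbf x_j'$. An explored point $(\mathbf x_j,t_a)$ thus receives $\lambda/2$ records in expectation.

Assumption 3 holds provided the seller explores an optimal price at each $\mathbf x_j$; at $\mathbf x'_j$, take $t^\dagger=0$. For $r<h/2$, the atom at the optimal price suffices. For $r\ge h/2$, the price interval contains at least $r/(2h)$ neutral prices. Each has conditional probability at least $h/2$ at every context, so their total is at least $r/4\ge2\zeta r$.

**Regret.** For an instance $\omega$, let $\phi_{ja}(\omega)$ be the probability that $\hat\pi(\mathbf x_j)$ falls in bin $a$. Given a prior on $\omega$, put
$$p_0=\mathbb E\sum_{c\text{ not good}}\phi_c(\omega).$$
If every cube has a good cell, the Bayes regret is at least $\Delta p_0/J$.

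### E.3 Information bounds

Let $\mathbb P_\omega$ be the law of the transcript, and let $\mathbb E_\omega g$ be the mean of a function $g$ of one ledger.

**Lemma 7.** *(a) If $\sum_k(\mathbb E_{\omega_k}g-\mathbb E_\omega g)^2\le I$ for all $|g|\le1$, then $\sum_k{\rm KL}(\mathbb P_\omega\|\mathbb P_{\omega_k})\le12\nu I$.*

*(b) Under any prior, the mutual information between $\omega$ and the transcript is at most $4\nu$.*

*(c) Suppose the ledger laws under $\omega$ and $\omega'$ are within total variation $t$, and $\nu t^2\log A$ is below a small absolute constant. Then $\phi_c(\omega)\le2\phi_c(\omega')+1/(2A)$.*

*Proof.* Fix a reference ledger $D_0$. Given the history, let $g_v(D)\in[e^{-\varepsilon},e^\varepsilon]$ be the density at $v$ of $M_i(\cdot\mid D)$ with respect to $M_i(\cdot\mid D_0)$. Then $|g_v-1|\le2\varepsilon$.

(a) Bounding KL by $\chi^2$, the conditional divergence of one message is at most
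$$e\int(\mathbb E_{\omega_k}g_v-\mathbb E_\omega g_v)^2\,M_i(dv\mid D_0).$$
The sum over $k$ is at most $4e\varepsilon^2I$. In the chain rule, the history has the same law $\mathbb P_\omega$ for every $k$. Summing over sellers gives the claim.

(b) Compare $\mathbb P_\omega$ with the transcript law when all ledgers equal $D_0$. Each message contributes at most $4\varepsilon^2$ to the divergence.

(c) Each conditional log-likelihood ratio is bounded in absolute value by $s=7\varepsilon t$, and has mean at most $2s^2$. By the Azuma–Hoeffding inequality, their sum exceeds $\log2$ with $\mathbb P_\omega$-probability at most $\exp(-c/(ns^2))\le1/(2A)$. ∎

Squared Hellinger distance is at most KL. Hence, with $\mathrm{KL}={\rm KL}(\mathbb P_\omega\|\mathbb P_{\omega'})$,
$$\phi_c(\omega)\le2\phi_c(\omega')+2\,{\rm KL},\qquad\phi_c(\omega')\le2\phi_c(\omega)+2\,{\rm KL}.\tag{9}$$

### E.4 The three floors

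Take $\Delta=\Delta_0$, and let $A$ be the least even integer with $A\ge66$ and $JA^\kappa\ge1200\nu$. For each $\kappa$ we give a prior with $p_0\ge J/12$. This proves $R_\kappa\ge c\nu^{-\beta/(d+\kappa)}$ for every $m$.

**The case $\kappa=0$.** All sellers explore all cells. Independently for each $j$, a fair bit makes exactly one of $(j,1)$ and $(j,2)$ good. Guess the first alternative if $\hat\pi(\mathbf x_j)$ lies in bin 1, and the second otherwise.

Let $\bar e$ be the average error probability of these guesses, and let $H$ be binary entropy. Fano's inequality and Lemma 7(b) give $\log2-H(\bar e)\le4\nu/J\le1/300$. Hence $p_0\ge J\bar e\ge J/4$.

**The case $\kappa=1/2$.** Put $\rho=A^{-1/2}$. Each cell has one of three states:

| State $\omega_c$ | Good | Probability that a seller explores it |
|---|---|---|
| 0 | no | 0 |
| 1 | yes | $\rho$ |
| 2 | yes | 1 |

Each seller makes its exploration decisions independently across cells.

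The prior is independent across cubes. In cube $j$, draw $k_j$ uniformly from $\{1,2\}$, and give state 2 to a uniformly chosen set of $k_j$ cells. Give each remaining cell state 0 or 1 by a fair coin. Every such instance lies in $\mathcal P_{1/2}$.

Explored cells are always good. So the law of a ledger, given its explored set, does not depend on $\omega$. For $|g|\le1$ and a cell with $\omega_c=1$, put
$$\partial_c=\mathbb E_\omega[g\mid c\text{ explored}]-\mathbb E_\omega[g\mid c\text{ unexplored}].$$
Bessel's inequality for the independent exploration indicators gives $\rho(1-\rho)\sum_c\partial_c^2\le1$.

Changing $\omega_c$ from 1 to 0 changes $\mathbb E_\omega g$ by $-\rho\partial_c$. Changing it to 2 changes $\mathbb E_\omega g$ by $(1-\rho)\partial_c$. Lemma 7(a) therefore yields
$$\sum_{c:\omega_c=1}{\rm KL}(\mathbb P_\omega\|\mathbb P_{\omega^{c\to0}})\le24\nu\rho,\qquad\sum_{c:\omega_c=1}{\rm KL}(\mathbb P_\omega\|\mathbb P_{\omega^{c\to2}})\le\frac{12\nu}\rho.\tag{10}$$

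Define
$$p_1=\mathbb E\sum_{c:\ \omega_c=1}\phi_c(\omega),\qquad p_2=\mathbb E\sum_{(j,a):\ \omega_{ja}=2,\ k_j=2}\phi_{ja}(\omega).$$
Counting only the cubes with $k_j=2$ gives $p_0+p_1+p_2\ge J/2$.

The change $1\to0$ preserves prior probability. By (9) and (10),
$$p_1\le2p_0+48\nu\rho.$$

For $c=(j,a)$, the change $1\to2$ maps $\{\omega_c=1,k_j=1\}$ bijectively onto $\{\omega_c=2,k_j=2\}$. It multiplies prior probability by $2\binom A1/\binom A2=4/(A-1)$. Hence
$$p_2=\frac4{A-1}\,\mathbb E\sum_{c:\ \omega_c=1,\ k_j=1}\phi_c(\omega^{c\to2})\le\frac4{A-1}\Big(2J+\frac{24\nu}\rho\Big)\le\frac J8+\frac{98\nu}{\sqrt A}.$$

Combining the three inequalities gives $3p_0\ge3J/8-146\nu/\sqrt A\ge J/4$.

**The case $\kappa=1$.** Independently for each $j$, let the set $F_j$ of good bins be uniform among all subsets of $\{1,\dots,A\}$ of size $A/2$ or $A/2+1$. Call $j$ *large* in the second case, which has probability at least $1/3$. Each seller explores one uniform element of each $F_j$, independently across $j$. These instances lie in $\mathcal P_1$.

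For $|g|\le1$, let $g_j(a)$ be the conditional mean of $g$ given that the seller explores $(j,a)$. Removing $a$ from $F_j$ changes $\mathbb E_\omega g$ by $-(g_j(a)-\mathbb E_\omega g)/(|F_j|-1)$. The squares of these changes, summed over large $j$ and $a\in F_j$, total at most
$$\frac4A\sum_j\operatorname{Var}(g_j)\le\frac4A,$$
because the choices in different cubes are independent.

Let $p_1$ be the expected sum of $\phi_{ja}$ over large $j$ and $a\in F_j$. Removal preserves prior probability, so Lemma 7(a) and (9) give $p_1\le2p_0+96\nu/A$. Since $p_0+p_1\ge J/3$, we obtain $3p_0\ge J/4$.

### E.5 The terms that depend on the ledger length

**Identical sellers.** Use $h_{\rm pool}$ for $\kappa=0$. Choose an even $A\ge66$ such that $h=1/A$ is at most $\min\{1,h_{\rm solo},h_{\rm pool}\}$ and within a constant factor of it. By (8),
$$\lambda h^{2\beta}\le1,\qquad\nu\lambda^2h^{2\beta}\le1\vee K\lambda.$$
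Let $\Delta=c_1h^\beta$ for a small constant $c_1$, and let all sellers explore all cells. Independently for each cube, with probability $1/2$ no cell is good; call such a cube *empty*. Otherwise one uniformly chosen cell is good.

For a cell $c$ in an empty cube, let $\omega^{+c}$ be the instance that makes $c$ good. The two ledger laws are within total variation $\lambda\Delta/2$.

Let $\Lambda_c$ be their likelihood ratio. Under $\omega$, given the contexts and prices, the $\Lambda_c$ depend on disjoint sets of rewards and have mean one. So the variables $\Lambda_c-1$ are orthogonal, and
$$\mathbb E_\omega(\Lambda_c-1)^2=(1+2\lambda\Delta^2/m)^m-1\le4\lambda\Delta^2.$$
The total variation bound and Bessel's inequality give, for $|g|\le1$,
$$\sum_c(\mathbb E_{\omega^{+c}}g-\mathbb E_\omega g)^2\le\min\{K\lambda^2\Delta^2,\ 4\lambda\Delta^2\}\le\frac{4K\lambda^2\Delta^2}{1\vee K\lambda}.$$
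By Lemma 7(a), the corresponding KL divergences sum to at most $48c_1^2K$.

The prior probability of $\omega^{+c}$ is $1/A$ times that of $\omega$. So, by (9), the Bayes regret is at least
$$\frac\Delta K\,\mathbb E\sum_{c\text{ in empty cubes}}\big(1-\phi_c(\omega^{+c})\big)\ge\Delta\Big(\frac12-\frac2A-96c_1^2\Big)\ge\frac\Delta4.$$

The classes are nested, so this bound holds for every $\kappa$. Together with Appendix E.4, it proves the lower bound for $\kappa<1$.

**Different optimal prices.** For $\kappa=1$, it remains to obtain the second term of $r_{\rm pool}$, capped at one. Choose the least even $A\ge66$ with $\nu\lambda^2h^{2\beta}\le A^2$. Then $h^\beta$ is within a constant factor of that capped term. Put $\Delta=c_1h^\beta/\sqrt{\log A}$.

In each cube, group the bins into $A/2$ pairs. An independent fair coin makes exactly one member of each pair good. In each cube, a seller explores both members of one uniformly chosen pair. These instances lie in $\mathcal P_1$.

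Swapping the good member of one pair changes the ledger law by at most $2\lambda\Delta/A$ in total variation. So Lemma 7(c) applies when $c_1$ is small. Summing it over the $K/2$ good cells and averaging over the prior gives
$$J-p_0\le2p_0+J/4.$$
Hence $p_0\ge J/4$, and the regret is at least $\Delta/4$. Since $\log A\le C\log(2nm)$, this completes the proof of Theorem 3. ∎
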